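\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill\rule{2mm}{2mm}\par\medskip}

\begin{document}
\title{Changing technology beyond the accumulation time:\\ the ordinal length of optimal switching strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This paper asks how long an optimal sequence of changes of technology can be. A firm has $n$ technologies and uses technology $\xi_t$ at time $t$. Its state is a diffusion $Y$ in $\R^d$ whose coefficients depend on $\xi$. It earns a profit $f$, pays a cost $c$ at each change, and maximises the expectation of
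$$
\int_0^\infty e^{-\beta t}f(\xi_t,Y_t)\,dt-\sum_t e^{-\beta t}c(\xi_{t-},\xi_t,Y_t).
$$

In the model of R.~Amami \cite{Am}, where $d=1$, the cost has no positive lower bound, so the intervention times may increase to a finite limit $\tau$. That paper takes the view that the firm should keep its technology after $\tau$. Its main theorem asserts that some optimal strategy has no finite accumulation time at all. We determine how much of this picture is true for changes of technology that do not move $Y$.

To this end we admit every right-continuous process $\xi$. The switching times then form a well-ordered set. They may accumulate, resume, accumulate again, and so on. We call their order type the \emph{length} of the strategy. Length at most $\omega$ means that there is no finite accumulation time.

For the upper bounds below we assume that the coefficients are bounded, Lipschitz and uniformly elliptic, that $f$ and $c\ge0$ are bounded and continuous, that $c$ satisfies the triangle inequality, and that the optimum is attained from every initial state. Our results are the following.
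\begin{enumerate}
\item With two technologies, in any dimension, some optimal strategy has length at most $\omega$ (Theorem \ref{upper}).
\item If $d=1$, or if all technologies have the same volatility, some optimal strategy has length at most $\omega^{n-1}$ (Theorem \ref{upper}). This is sharp: for each $n\ge2$ there is a problem, with $Y$ a real Brownian motion, whose only optimal strategy has length exactly $\omega^{n-1}$ (Theorem \ref{line}).
\item If $d\ge2$, $n\ge3$ and the volatilities may differ, there is no countable bound. For each countable ordinal $\gamma$ there is a problem, with constant invertible volatilities, whose only optimal strategy makes $\omega^\gamma$ changes in finite time (Theorem \ref{plane}).
\end{enumerate}
In all the examples $f$ and $c$ are smooth. On the line and in the plane, the costs are strictly positive outside a countable compact set. The example with $d=1$ and $n=3$ also limits the existence theorem of \cite{Am} in its own setting, as Section \ref{comp} explains.

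The existence theorems for optimal switching that we know exclude accumulation by hypothesis. B.~Djehiche, S.~Hamad\`ene and A.~Popier \cite{DHP} bound the costs away from zero, as J.P.~Lepeltier and B.~Marchal \cite{LM} do for impulse control. S.~Hamad\`ene and M.A.~Morlais \cite{HM} allow costs to vanish, provided that no loop of changes is free. R.~Martyr \cite{Ma} treats signed costs, again with strategies that switch finitely often before the horizon. To our knowledge, no bound on the order type, and no example of iterated accumulation, was known for optimal switching of nondegenerate diffusions.

The closest earlier work is deterministic. Accumulation of optimal switching times goes back to A.T.~Fuller \cite{Fu}. F.~Boarotto and M.~Sigalotti \cite{BS} bound the number of iterated accumulations, in terms of the dimension, for time-optimal trajectories of generic single-input control-affine systems. O.~Bournez \cite{Bo} studies the transfinite trajectories of systems with piecewise constant derivatives. Our bounds use the noise in place of genericity or piecewise linearity.

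Two ideas are borrowed. Counting the states that recur just before a limit ordinal is standard for automata on transfinite words; see Y.~Choueka \cite{Ch}. Attracting a martingale to the origin by moving mainly its largest coordinate is a device of Y.~Peres, S.~Popov and P.~Sousi \cite{PPS}. The underlying fact, that an elliptic process with irregular coefficients can hit points, goes back to D.~Gilbarg and J.~Serrin \cite{GS}.

Section 2 describes the model. Section 3 gives an optimality criterion and defines the strategy that changes technology only when it must. Section 4 bounds the length of this strategy, and Section 5 contains the examples. Section 6 compares our hypotheses with those of \cite{Am}.

\section{The model}

Let $(\Omega,\F,(\F_t),\Pb)$ satisfy the usual conditions and carry a $d$-dimensional $(\F_t)$-Brownian motion $W$. Let $U=\{1,\dots,n\}$ with $n\ge2$, and let $\beta>0$. The letter $\omega$ always denotes the first infinite ordinal.

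\medskip\noindent\textbf{Hypothesis 1:} The functions $b(j,\cdot)$ and $\sigma(j,\cdot)$, with values in $\R^d$ and $\R^{d\times d}$, are bounded and Lipschitz. The matrices $a_j=\sigma(j,\cdot)\sigma(j,\cdot)^\top$ are uniformly positive definite.

\medskip\noindent\textbf{Hypothesis 2:} The functions $f(j,\cdot)$ and $c(i,j,\cdot)\ge0$ are bounded and continuous, $c(i,i,\cdot)=0$, and $c(i,l,\cdot)\le c(i,j,\cdot)+c(j,l,\cdot)$.

\medskip Both hypotheses are in force in Sections 2--5.

\begin{defn}
A strategy from $(i,x)\in U\times\R^d$ is an adapted $U$-valued process $\xi$ with right-continuous paths. Its state process is the solution of
$$dY_t=b(\xi_t,Y_t)\,dt+\sigma(\xi_t,Y_t)\,dW_t,\qquad Y_0=x.$$
Its switching times are
$$\tau_0=0,\qquad \tau_{\alpha+1}=\inf\{t>\tau_\alpha:\xi_t\ne\xi_{\tau_\alpha}\},\qquad \tau_\lambda=\sup_{\alpha<\lambda}\tau_\alpha\quad(\lambda\text{ a limit ordinal}).$$
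Its length is the least $\alpha$ such that $\tau_\alpha=\infty$.
\end{defn}

For countable $\alpha$ these are stopping times. By right-continuity, $\E e^{-\tau_\alpha}$ decreases strictly as long as it is positive. Hence $\tau_\alpha=\infty$ a.s.\ for some deterministic countable $\alpha$.

A finite time $\tau_\alpha$ has \emph{rank at least $\gamma$} if $\alpha=\omega^\gamma\cdot\delta$ for some $\delta\ge1$. By Cantor's normal form:

\medskip\noindent(R) If $t_k$ increases strictly to $t<\infty$, and $t_k$ has rank at least $\gamma_k$ with $(\gamma_k)$ nondecreasing, then $t$ has rank at least $\sup_k(\gamma_k+1)$.

\medskip The left limit of $\xi$ need not exist. For $t>0$, let $L_t$ be the set of technologies used at times $s<t$ arbitrarily close to $t$, and put $L_0=\{i\}$. The discounted cost at $\tau_\alpha$ and the mean gain are
$$
C_\alpha=e^{-\beta\tau_\alpha}\min_{j\in L_{\tau_\alpha}}c(j,\xi_{\tau_\alpha},Y_{\tau_\alpha}),\qquad
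K(\xi)=\E\Big[\int_0^\infty e^{-\beta t}f(\xi_t,Y_t)\,dt-\sum_\alpha C_\alpha\Big].
$$
Terms discounted at an infinite time are zero. A strategy is optimal if it maximises $K$. The next lemma and the triangle inequality show that any element of $L_{\tau_\alpha}$ could replace the minimiser in $C_\alpha$.

\begin{lem}\label{free}
If the total cost paid before time $t<\infty$ is finite, then $c(j,l,Y_t)=0$ for all $j,l\in L_t$.
\end{lem}

\begin{pf}
Let $A=\{m:c(j,m,Y_t)=0\}$ and suppose that $l\notin A$. By the triangle inequality and continuity, there is $\delta>0$ such that $c(m,m',\cdot)\ge\delta$ near $Y_t$ whenever $m\in A$ and $m'\notin A$. The process $\xi$ visits both $A$ and its complement arbitrarily shortly before $t$. If $s$ is the first exit from $A$ after a visit to $A$, then $L_s\subset A$ and $\xi_s\notin A$. So infinitely many costs are at least $e^{-\beta t}\delta$, a contradiction.
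\end{pf}

Write $X^j$ for the diffusion that always uses technology $j$. It is strong Feller and has transition densities. Its excessive functions are therefore lower semicontinuous, as well as finely continuous. We use four known facts.

\medskip\noindent(F1) The fine topology of $X^j$ is that of Brownian motion. For $d=1$ it is the usual topology. For $d\ge2$, Girsanov's theorem reduces the statement to the generator $\frac12\nabla\cdot(a_j\nabla)$, and thinness is the same for all uniformly elliptic operators in divergence form \cite{He}.

\medskip\noindent(F2) A bounded $\beta$-excessive function that is continuous along the paths of $X^j$ equals $\E_y\int_0^\infty e^{-\beta t}dA_t$ for a unique continuous additive functional $A$. Put $R=\inf\{t:A_t>0\}$ and $e(y)=\E_ye^{-R}$. The function $e$ is $1$-excessive, and $I=\{e=1\}$ is called the fine support of $A$. Almost surely, $R=\inf\{t>0:X^j_t\in I\}$, and $X^j_R\in I$ if $R<\infty$. From a starting point outside $I$ we have $R>0$ a.s. See \cite[Sections IV.3 and V.3]{BG}.

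\medskip\noindent(F3) There is $\eps_0>0$ with the following property, for every strategy. Suppose that at some stopping time $Y$ is at the centre of a ball $B$ of radius $r\le1$, and that a Borel set $G$ satisfies $|B\setminus G|\le\eps_0|B|$. Then, with conditional probability at least $1/2$, $Y$ visits $G$ before leaving $B$. Indeed, by Krylov's estimate \cite[Chapter 2]{Kr}, the mean time spent in $B\setminus G$ before the exit is at most $Cr^2\eps_0^{1/d}$. On the other hand, the exit takes longer than a fixed multiple of $r^2$ with probability at least $3/4$.

\medskip\noindent(F4) The probability that $Y$ stays, for a given time, within a given distance of a given polygonal path with the same starting point has a positive lower bound that does not depend on the strategy \cite[Theorem I.8.5]{Ba}.

\begin{lem}\label{cont}
Let $w$ be bounded, Borel and finely continuous. Then $t\mapsto w(X^j_t)$ is a.s.\ continuous. If $d=1$, or if $\sigma$ does not depend on the technology, then $t\mapsto w(Y_t)$ is a.s.\ continuous for every strategy.
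\end{lem}

\begin{pf}
Consider first the diffusion with generator $\frac12\nabla\cdot(a_j\nabla)$. Fine continuity gives right-continuity of $w$ along its paths. This diffusion is reversible for Lebesgue measure, so left-continuity holds from almost every starting point. It then holds from every starting point, because there are transition densities.

Girsanov's theorem transfers this to $X^j$, and to $Y$ when $\sigma$ does not depend on the technology. If $d=1$, then $w$ is continuous.
\end{pf}

\section{Optimality criteria}

\subsection{Supersolutions and maximal gain}

Let $V_0(j,y)=\E_y\int_0^\infty e^{-\beta t}f(j,X^j_t)\,dt$ be the gain without any change.

\begin{defn}
A supersolution is a bounded function $u$ on $U\times\R^d$ such that each $u(j,\cdot)-V_0(j,\cdot)$ is $\beta$-excessive for $X^j$, and
\begin{equation}\label{obst}
u(i,y)\ge u(j,y)-c(i,j,y)\qquad\text{for all }i,j,y.
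\end{equation}
We write $i\preceq_yj$ when equality holds in (\ref{obst}).
\end{defn}

A supersolution is lower semicontinuous and finely continuous in $y$. By Lemma \ref{cont}, (F2) applies to $u(j,\cdot)-V_0(j,\cdot)$. We denote the resulting objects by $A^j$, $e_j$ and $I_j$, and call $I_j$ the \emph{impulse set} of technology $j$. The process
\begin{equation}\label{mart}
e^{-\beta t}u(j,X^j_t)+\int_0^te^{-\beta s}\big(f(j,X^j_s)\,ds+dA^j_s\big)
\end{equation}
is a uniformly integrable martingale.

\begin{pro}\label{verif}
Let $u$ be a supersolution and $\xi$ a strategy from $(i,x)$. Then $K(\xi)\le u(i,x)$. If equality holds, then a.s., for every $\alpha$ with $\tau_\alpha<\infty$, the technology $l=\xi_{\tau_\alpha}$ satisfies:
\begin{itemize}
\item[(a)] $j\preceq_{Y_{\tau_\alpha}}l$ for all $j\in L_{\tau_\alpha}$;
\item[(b)] $Y_t\notin I_l$ for $\tau_\alpha\le t<\tau_{\alpha+1}$.
\end{itemize}
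\end{pro}

\begin{pf}
We may assume that the total cost is integrable. Put
\begin{align*}
H_\alpha&=\int_0^{\tau_\alpha}e^{-\beta t}f(\xi_t,Y_t)\,dt-\sum_{\eta\le\alpha}C_\eta+e^{-\beta\tau_\alpha}u(\xi_{\tau_\alpha},Y_{\tau_\alpha}),\\
H^-_\alpha&=\int_0^{\tau_\alpha}e^{-\beta t}f(\xi_t,Y_t)\,dt-\sum_{\eta<\alpha}C_\eta+e^{-\beta\tau_\alpha}u(j,Y_{\tau_\alpha}),\qquad j\in L_{\tau_\alpha}.
\end{align*}
By Lemma \ref{free} and (\ref{obst}), the choice of $j$ does not matter. Note that $H_0^-=u(i,x)$.

1. By (\ref{obst}), $H_\alpha\le H_\alpha^-$. On $\{\tau_\alpha<\infty\}$, equality means (a).

2. Between $\tau_\alpha$ and $\tau_{\alpha+1}$, $Y$ coincides with a copy of $X^l$ started from $Y_{\tau_\alpha}$. Optional sampling in (\ref{mart}) gives
$$\E H^-_{\alpha+1}=\E H_\alpha-\E\Big[e^{-\beta\tau_\alpha}\int_0^{\tau_{\alpha+1}-\tau_\alpha}e^{-\beta s}\,dA^l_s\Big].$$
By (F2), and because $\tau_{\alpha+1}>\tau_\alpha$, the last term vanishes exactly when (b) holds a.s.

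3. Let $\lambda$ be a countable limit ordinal and let $\alpha_k\uparrow\lambda$. If $\tau_\lambda<\infty$, then $\xi_{\tau_{\alpha_k}}\in L_{\tau_\lambda}$ for large $k$, so lower semicontinuity gives $H^-_\lambda\le\liminf_k H_{\alpha_k}$. If $\tau_\lambda=\infty$, then $H_{\alpha_k}\to H_\lambda^-$. By Fatou's lemma, $\E H^-_\lambda\le\liminf_k\E H_{\alpha_k}$.

Thus the transfinite sequence $\E H_0^-,\E H_0,\E H_1^-,\E H_1,\dots$ is nonincreasing. It starts at $u(i,x)$ and ends at $K(\xi)$. If these two numbers are equal, there is equality in steps 1 and 2 for every $\alpha$.
\end{pf}

\begin{pro}\label{value}
The value function $V=\sup_\xi K(\xi)$ is a supersolution. It does not depend on the filtered space, and it is also the supremum over strategies with a bounded number of changes.
\end{pro}

\begin{pf}
Define, as usual,
$$V_{k+1}(j,y)=\sup_\theta\E_y\Big[\int_0^\theta e^{-\beta t}f(j,X^j_t)\,dt+e^{-\beta\theta}\max_l\big(V_k(l,X^j_\theta)-c(j,l,X^j_\theta)\big)\Big],$$
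where $\theta$ runs over stopping times. These are optimal stopping problems with bounded continuous data. So the $V_k$ are continuous, and $V_k(j,\cdot)-V_0(j,\cdot)$ is $\beta$-excessive. The sequence is nondecreasing and bounded, and $V_{k+1}(j,\cdot)\ge V_k(l,\cdot)-c(j,l,\cdot)$. Its limit is therefore a supersolution, and it dominates $V$ by Proposition \ref{verif}.

Conversely, concatenate the optimal stopping rules, and merge simultaneous changes by the triangle inequality. This gives a strategy with at most $k$ changes and gain at least $V_k$.
\end{pf}

\subsection{A Markov strategy}

Consider the following condition on a supersolution $u$:
\begin{equation}\label{star}
\text{for every }(i,y)\text{ there is }j\text{ such that }i\preceq_yj\text{ and }y\notin I_j.
\end{equation}

\begin{defn}
Assume (\ref{star}), and let $\pi(i,y)$ be the least such $j$. The lazy strategy starts with $\xi_0=\pi(i,x)$. It keeps each technology $j$ until $Y$ hits $I_j$, and then changes to $\pi(j,Y)$. At a finite limit time $t=\tau_\lambda$ it adopts $\pi(\min L_t,Y_t)$.
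\end{defn}

By (F2), each step takes a positive time and ends in $I_j$, where $\pi(j,\cdot)\ne j$. The coefficients are bounded, so $Y$ converges at finite limit times. The recursion therefore reaches time $\infty$ at a countable ordinal. It defines a strategy that is adapted to $W$ and satisfies
\begin{equation}\label{outside}
Y_t\notin I_{\xi_t}\qquad\text{for all }t\ge0.
\end{equation}

\begin{pro}\label{lazy}
Let $u$ be a supersolution satisfying (\ref{star}). Suppose that, under its lazy strategy, either all the processes $u(j,Y_t)$ are a.s.\ continuous, or $\tau_\omega=\infty$ a.s. Then this strategy has gain $u(i,x)$ and is optimal.
\end{pro}

\begin{pf}
We show by induction that $\E H_\alpha=u(i,x)$. This identity implies
$$\E\sum_{\eta\le\alpha}C_\eta\le2\|u\|_\infty+\|f\|_\infty/\beta.$$
At $\alpha=0$ and at successors, steps 1 and 2 in the proof of Proposition \ref{verif} are equalities.

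Let $\alpha_k\uparrow\lambda$. By monotone convergence, the cost paid before $\tau_\lambda$ is integrable. So Lemma \ref{free} applies, and $u(j,Y_{\tau_\lambda})$ is the same for all $j\in L_{\tau_\lambda}$. Under either assumption, $H_{\alpha_k}\to H^-_\lambda$ a.s.\ and in $L^1$. The choice of $\xi_{\tau_\lambda}$ gives $H_\lambda=H^-_\lambda$, which completes the induction. Optimality follows from Proposition \ref{verif}.
\end{pf}

\section{An optimal strategy of bounded length}

In the next two propositions, $\xi$ is the lazy strategy of a supersolution that satisfies (\ref{star}).

\begin{pro}\label{count}
If $d=1$, or if $\sigma$ does not depend on the technology, then $\xi$ has length at most $\omega^{n-1}$ a.s.
\end{pro}

\begin{pf}
1. Let $t=\tau_\lambda$ be a finite limit time and let $j\in L_t$. Technology $j$ is abandoned at times increasing to $t$, and $e_j(Y)=1$ at each of them. By Lemma \ref{cont}, $e_j(Y_t)=1$, that is, $Y_t\in I_j$. With (\ref{outside}) this gives
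\begin{equation}\label{new}
\xi_t\notin L_t.
\end{equation}

2. We claim that $|L_t|\ge r+1$ whenever $t$ has rank at least $r$, for each integer $r\ge1$. This is clear for $r=1$. A time $t$ of rank at least $r+1$ is an increasing limit of times $s$ of rank at least $r$. For $s$ close to $t$ we have $L_s\cup\{\xi_s\}\subset L_t$. So (\ref{new}) gives $|L_t|\ge r+2$.

3. By (\ref{new}), $|L_t|\le n-1$ at every finite limit time. Hence no finite time has rank at least $n-1$, and $\tau_{\omega^{n-1}}=\infty$.
\end{pf}

With different volatilities, $Y$ can reach sets that are polar for each $X^j$, and (\ref{new}) can fail. Two technologies are not enough to exploit this.

\begin{pro}\label{two}
If $n=2$, then $\tau_\omega=\infty$ a.s., in any dimension.
\end{pro}

\begin{pf}
Put $T=\tau_\omega$. By (\ref{star}), $I_1\cap I_2=\emptyset$. By symmetry, it suffices to show that $\Pb(T<\infty,\,Y_T\notin I_1)=0$.

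1. For rational $\eta,\eta'\in(0,1)$ define
$$O=\{1-e_1>\eta\},\qquad v(y)=1-\E_ye^{-\chi},\qquad G=O\cap\{v>\eta'\},$$
where $\chi=\inf\{t>0:X^2_t\notin O\}$. By (F1), $O$ is finely open for $X^2$ too, so $v>0$ on $O$. The function $1-v$ is $1$-excessive for $X^2$, so $G$ is Borel and finely open. These countably many sets $G$ cover the complement of $I_1$. We fix one of them and show that $\Pb(T<\infty,\,Y_T\in G)=0$.

2. Let $\theta$ be a stopping time. On $\{\theta<T,\ Y_\theta\in G\}$ we have
\begin{equation}\label{long}
\E[1-e^{-(T-\theta)}\mid\F_\theta]\ge\eta\eta'.
\end{equation}
Indeed, if $\xi_\theta=1$, the left side is at least $1-e_1(Y_\theta)>\eta$. If $\xi_\theta=2$, let $\theta+\zeta$ be the next switching time, and compute $\chi$ for the copy of $X^2$ started at $\theta$. On $\{\zeta<\chi\}$, technology $1$ is adopted at a point of $O$. On $\{\zeta\ge\chi\}$ we have $T-\theta\ge\chi$. So the left side is at least
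$$\E\big[\eta\1_{\{\zeta<\chi\}}+(1-e^{-\chi})\1_{\{\zeta\ge\chi\}}\mid\F_\theta\big]\ge\eta\,v(Y_\theta).$$

For $k<\omega$, let $\Gamma_k$ be the event that $Y$ visits $G$ during $[\tau_k,T)$. By (\ref{long}) and the optional section theorem, on $\{\tau_k<\infty\}$,
$$\eta\eta'\,\Pb(\Gamma_k\mid\F_{\tau_k})\le1-e^{\tau_k}\E[e^{-T}\mid\F_{\tau_k}].$$
By martingale convergence, $\Pb(\Gamma_k\mid\F_{\tau_k})\to0$ a.s.\ on $\{T<\infty\}$.

3. If $z\in G$, then $\Pb(z+W_t\notin G)\to0$ as $t\to0$, by (F1). So $G$ has Lebesgue density one at $z$. Hence $G$ is covered by the closed sets
$$D_m=\{z:\ |B(z,r)\setminus G|\le4^{-d}\eps_0|B(z,r)|\text{ for all }r\le1/m\},\qquad m\ge1.$$
Let $\Lambda=\{T<\infty,\ Y_T\in D_m\}$ and $r_k=\operatorname{dist}(Y_{\tau_k},D_m)$. We claim that
\begin{equation}\label{half}
\Pb(\Lambda\setminus\Gamma_k\mid\F_{\tau_k})\le1/2\qquad\text{on }\{\tau_k<\infty,\ r_k\le1/(2m)\}.
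\end{equation}
If $r_k>0$, the ball $B(Y_{\tau_k},r_k/2)$ lies in $B(z,2r_k)$ for some $z\in D_m$, so (F3) applies to it. On $\Lambda$ this ball is left before $T$, which gives (\ref{half}). If $r_k=0$, apply (F3) to $B(Y_{\tau_k},r)$ and let $r\to0$, using $T>\tau_k$.

4. On $\Lambda$ we have $r_k\to0$, so steps 2 and 3 give $\limsup_k\Pb(\Lambda\mid\F_{\tau_k})\le1/2$. By L\'evy's zero--one law, the limit is $1$ a.s.\ on $\Lambda$. Hence $\Pb(\Lambda)=0$ for every $m$.
\end{pf}

\begin{thm}\label{upper}
Assume Hypotheses 1 and 2, and at least one of the following: $d=1$; $\sigma$ does not depend on the technology; $n=2$. Then an optimal strategy exists from every initial state if and only if $V$ satisfies (\ref{star}). In that case the lazy strategy of $V$ is optimal, is adapted to $W$, and has length at most $\omega^{n-1}$ almost surely.
\end{thm}

\begin{pf}
Suppose that there is an optimal strategy from $(i,y)$. Proposition \ref{verif}, with $u=V$ and $\alpha=0$, gives $i\preceq_y\xi_0$ and $y\notin I_{\xi_0}$ a.s. So (\ref{star}) is necessary.

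Assume (\ref{star}). The bound on the length is Proposition \ref{count} or Proposition \ref{two}. Optimality follows from Proposition \ref{lazy}, by Lemma \ref{cont} in the first two cases and by Proposition \ref{two} in the third.
\end{pf}

\section{Examples}

In this section $b=0$ and each $\sigma(j,\cdot)=\sigma_j$ is constant. ``Smooth'' means $C^\infty$ and bounded, with all derivatives bounded. Recall that every closed set is the zero set of a nonnegative smooth function. We first show how to prescribe the optimal strategy.

\begin{lem}\label{realise}
Let $Z\subset\R^d$ be closed, and let $O_1,\dots,O_n$ be open. Let $I_j$ be the set of points from which $X^j$ enters $O_j$ immediately. For each $y$, let $\preceq_y$ be a reflexive and transitive relation on $U$. Assume that:
\begin{itemize}
\item[(i)] each set $\{y:i\preceq_yj\}$ is closed, and $\preceq_y$ is antisymmetric for $y\notin Z$;
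\item[(ii)] for each $(i,y)$ there is exactly one $j=\pi(i,y)$ such that $i\preceq_yj$ and $y\notin I_j$.
\end{itemize}
Then there are smooth $f\ge0$ and $c$ satisfying Hypothesis 2, with $c(i,j,y)>0$ for $i\ne j$ and $y\notin Z$, such that from every initial state the lazy strategy defined by $(I_j)$ and $\pi$ is the only optimal strategy.
\end{lem}

\begin{pf}
1. For $A\subset U$, let $h_A\ge0$ be smooth with zero set
$$\{y:\ i\preceq_yj\text{ for some }i\in A,\ j\notin A\}.$$
Put $\Delta(i,j,y)=\sum_{A:\,i\in A,\,j\notin A}h_A(y)$. This function satisfies the triangle inequality, and it vanishes if $i\preceq_yj$. Otherwise it is positive, because of the term $A=\{l:i\preceq_yl\}$.

2. Let $y_0\notin Z$ and put $w_j=\eps\,\#\{l:l\preceq_{y_0}j\}$. For small $\eps>0$, antisymmetry gives
\begin{equation}\label{pos}
\Delta(i,j,y)+w_j-w_i>0\qquad(i\ne j)
\end{equation}
at $y=y_0$, and hence near $y_0$. Since $\Delta\ge0$, (\ref{pos}) remains true when $w$ is multiplied by a number in $(0,1]$.

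Choose a partition of unity $(\varphi_m)$ on $\R^d\setminus Z$ with compact supports, and vectors $w^m$ satisfying (\ref{pos}) on these supports. Put
$$u(j,\cdot)=u_0+\sum_m\eps_m\varphi_mw^m_j,\qquad c(i,j,\cdot)=\Delta(i,j,\cdot)+u(j,\cdot)-u(i,\cdot).$$
Here $u_0$ is a constant, and $\eps_m\in(0,1]$ decreases so fast that $u$ is smooth. Then $c$ satisfies the triangle inequality, equals $\Delta$ on $Z$, and is positive off $Z$ for $i\ne j$.

3. Let $g_j\ge0$ be smooth and positive exactly on $O_j$. Define
$$f(j,\cdot)=\beta u(j,\cdot)-\tfrac12\operatorname{tr}\big(a_jD^2u(j,\cdot)\big)-g_j,$$
with $u_0$ so large that $f\ge0$. By It\^o's formula, $u$ is a supersolution with $dA^j=g_j(X^j)\,dt$. Its impulse sets are the given $I_j$, and its relations are the given $\preceq_y$. Since $u$ is continuous, Proposition \ref{lazy} shows that the lazy strategy is optimal and that $V=u$.

4. Let $\xi$ be any optimal strategy. By Proposition \ref{verif} and (ii), $\xi_{\tau_\alpha}=\pi(j,Y_{\tau_\alpha})$ for $j\in L_{\tau_\alpha}$. Moreover, a technology $j$ is abandoned at the latest when $Y$ hits $I_j$. It cannot be abandoned earlier, because $\pi(j,y)=j$ for $y\notin I_j$. By transfinite induction, $\xi$ is the lazy strategy.
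\end{pf}

\subsection{On the line}

\begin{thm}\label{line}
Let $n\ge2$, $d=1$ and $Y=x+W$. There are smooth $f\ge0$ and $c$ satisfying Hypothesis 2 such that, from every initial state, there is exactly one optimal strategy, and its length is a.s.\ $\omega^{n-1}$. All changes have positive cost outside a countable compact set.
\end{thm}

\begin{pf}
1. \emph{Construction.} We mark the line with objects of three kinds. In each case we list the pairs $i\preceq_yj$ with $i\ne j$. There are none at unmarked points.
\begin{itemize}
\item A \emph{trigger} is a closed interval on which $1\preceq_y2$. Its interior is put in $O_1$.
\item A \emph{reset of level $r$} is a closed interval on which $j\preceq_y1$ for $2\le j\le r+1$. Its interior is put in $O_2,\dots,O_{r+1}$.
\item A \emph{tip of level $r$} is a point at which $i\preceq_yj$ for all $i,j\le r+2$.
\end{itemize}
The pattern $P_0$ is the trigger $[0,1]$. For $r\ge1$, the pattern $P_r$ on $[0,1]$ has a tip of level $r$ at $0$. For each $k\ge1$ it also has an increasing affine copy of $P_{r-1}$ on $[2\cdot8^{-k},3\cdot8^{-k}]$, and a reset of level $r$ on $[4\cdot8^{-k},5\cdot8^{-k}]$.

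We place $P_{n-2}$ on $[0,1]$ and a reset of level $n-1$ on $[2,3]$. Thus the first object to the right of each copy of $P_r$ is a reset of level $r+1$. We call it the \emph{guard} of the copy.

The set $Z$ of tips is countable and compact. Objects accumulate only at tips, and those that accumulate at a tip of level $r$ involve only technologies $1,\dots,r+1$. This gives (i) of Lemma \ref{realise}.

On the line, $I_j$ is the closure of $O_j$. So a tip of level $r$ belongs to $I_j$ exactly when $j\le r+1$. At such a tip, (ii) holds with $\pi(i,y)=\max(i,r+2)$. At all other points (ii) is immediate. It remains to find the length of the lazy strategy.

2. \emph{Crossings.} A crossing of a copy of $P_r$ is a time interval $[s,t]$ such that $Y_s$ is the left end of its guard, $Y_t$ is the left end of the copy, and $Y$ lies strictly between these points on $(s,t)$. We claim that if $\xi_s=1$, then $(s,t]$ contains a switching time of rank at least $r$.

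For $r=0$, the trigger forces a change. Let $r\ge1$. During $(s,t)$ the path meets only triggers, resets of level at most $r$, and tips of level at most $r-1$. So $\xi\le r+1$ on $[s,t)$.

The crossing contains disjoint successive crossings $[s_k,t_k]$ of the copies of $P_{r-1}$, with $t_k\uparrow t$. The point $Y_{s_k}$ lies in a reset of level $r$, so (\ref{outside}) forces $\xi_{s_k}=1$. By induction, each $(s_k,t_k]$ contains a time of rank at least $r-1$. By (R), $t$ has rank at least $r$.

3. By recurrence, $Y$ crosses $P_{n-2}$ infinitely many times. Each crossing starts at the point $2$, where (\ref{outside}) forces technology $1$. So there are infinitely many switching times of rank at least $n-2$, and the length is at least $\omega^{n-2}\cdot\omega$. Proposition \ref{count} gives the reverse inequality.
\end{pf}

\subsection{In the plane}

On the line, each further level of accumulation needs a new technology. In the plane, one technology can serve at all levels. Technologies $1$ and $2$ will steer $Y$ onto prescribed points, where technology $3$ takes over. The impulse set of technology $3$ will accumulate at these points, but it will be too thin there for $X^3$ to hit it immediately.

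\begin{thm}\label{plane}
There is $\eps\in(0,1)$ with the following property. Let $d=2$, $n=3$, $b=0$ and
$$\sigma_1=\operatorname{diag}(1,\eps),\qquad\sigma_2=\operatorname{diag}(\eps,1),\qquad\sigma_3=\operatorname{diag}(1,1).$$
For every countable ordinal $\gamma\ge1$ there are smooth $f\ge0$ and $c$ satisfying Hypothesis 2 such that, from every initial state, there is exactly one optimal strategy, and for this strategy $\tau_{\omega^\gamma}<\infty$ a.s. All changes have positive cost outside a countable compact set $Z$.

Such examples exist for all $d\ge2$ and $n\ge3$, with $Z\times\R^{d-2}$ in place of $Z$.
\end{thm}

\begin{pf}
1. \emph{A norm.} For $\delta\in(0,1]$ and $y\ne0$ put
$$N(y)=\sqrt{y_1^2+\delta y_2^2}+\sqrt{\delta y_1^2+y_2^2},\qquad
\kappa_j(y)=\frac{N\operatorname{tr}(a_jD^2N)}{\nabla N\cdot a_j\nabla N}(y).$$
On the cone $|y_2|\le2|y_1|$ we have
$$N\le5|y_1|,\qquad(\partial_1N)^2\ge1/5,\qquad0\le\partial_{11}N\le(4\delta+\sqrt\delta)/|y_1|.$$
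Fix $\delta$ so small that $N\partial_{11}N/(\partial_1N)^2\le1/4$ on this cone. Since $N\partial_{22}N$ is bounded, we can then fix $\eps$ so that, using symmetry,
\begin{equation}\label{cone}
\kappa_1\le\tfrac12\ \text{ on }\{|y_2|\le2|y_1|\},\qquad\kappa_2\le\tfrac12\ \text{ on }\{|y_1|\le2|y_2|\}.
\end{equation}
The three functions $\kappa_j$ are continuous and homogeneous of degree $0$, so they are bounded by some $Q\ge1$. Put $q=4^{-4Q}$.

2. \emph{A tree of points.} Each node $z\in\R^2$ has a radius $r_z$, a height $\gamma_z\ge1$ and a ball $B_z=\{N_z\le1\}$, where $N_z(y)=N(y-z)/r_z$. The root is $0$, with radius $1$ and height $\gamma$. A node of height $1$ has no children. Any other node $z$ has children $z_k$, $k\ge1$, on the horizontal half-line to its right, with
$$N_z(z_k)=q^k,\qquad r_{z_k}=r_zq^k/4.$$
Their heights are nondecreasing and satisfy $\sup_k(\gamma_{z_k}+1)=\gamma_z$. By induction on the height, the set $Z$ of nodes is countable and compact.

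For every node $z$, call the sets $\{q^k/2<N_z<2q^k\}$, $k\ge1$, its \emph{gaps}. Let $\Sigma_z$ be $B_z\setminus\{z\}$ with the gaps removed. The ball $B_{z_k}$ lies in $\{\frac34q^k\le N_z\le\frac54q^k\}$, inside the $k$th gap. The nodes in $B_z$ are $z$ and its descendants, and they all lie in $\{N_z<1/2\}$. Put
\begin{align*}
F_1&=\bigcup_{z\in Z}\{y\in\Sigma_z:\ 2|(y-z)_1|\le|(y-z)_2|\},\\
F_2&=\bigcup_{z\in Z}\{y\in\Sigma_z:\ 2|(y-z)_2|\le|(y-z)_1|\},\\
F_3&=\bigcup_{z\in Z}\{\tfrac32q^{k(z)}\le N_z\le\tfrac74q^{k(z)}\}.
\end{align*}
We call the last set in braces the \emph{ring} of $z$. To choose the integers $k(z)\ge1$, enumerate $Z$ as $z^1,z^2,\dots$. Points are polar for planar Brownian motion. So we can take $k(z^m)$ so large that, from each of $z^1,\dots,z^{m-1}$, the process $X^3$ hits the ring of $z^m$ before time $1$ with probability at most $2^{-m}$.

3. \emph{The switching problem.} The sets $F_1,F_2,F_3,Z$ are pairwise disjoint. Outside $Z$, each $F_j$ is a locally finite union of closed annuli or annular sectors. Let $O_j$ be the interior of $F_j$. Apart from reflexivity, put
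$$1\preceq_y2\ \text{ on }F_1,\qquad2\preceq_y1\ \text{ on }F_2,\qquad3\preceq_y1\ \text{ on }F_3,$$
and relate all pairs on $Z$. Then (i) of Lemma \ref{realise} holds.

By the cone condition, $I_j\setminus Z=F_j$. Let $z\in Z$. Each of $O_1$ and $O_2$ contains a nonempty open set that is mapped into itself by the homothety with centre $z$ and ratio $q$. By scaling and Blumenthal's law, $z\in I_1\cap I_2$.

By the Borel--Cantelli lemma, $X^3$ started at $z$ hits only finitely many rings before time $1$. Each ring is closed and misses $z$, so $z\notin I_3$. Therefore
$$I_1=F_1\cup Z,\qquad I_2=F_2\cup Z,\qquad I_3=F_3,$$
and (ii) holds, with $\pi(\cdot,z)=3$ on $Z$.

We now study the lazy strategy. It changes to technology $3$ only at a node, and it gives that technology up at the latest on the ring of this node.

4. \emph{Nodes are hit.} An \emph{attempt at $z$} starts at a stopping time $\theta$ with $N_z(Y_\theta)=1/2$ and $\xi_\theta\ne3$. It ends when $S_t=N_z(Y_t)$ reaches $0$ or $1$, and it \emph{succeeds} in the first case. It ends in finite time, since $Y$ leaves every bounded set. We claim that it succeeds with conditional probability at least some $p>0$ that does not depend on $z$ or $\theta$.

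During the attempt, technology $3$ is used only inside the balls of the children of $z$, hence only in the gaps. So whenever $Y_t\in\Sigma_z$, the technology is $1$ or $2$. Then (\ref{outside}) and (\ref{cone}) give $\kappa_{\xi_t}(Y_t-z)\le1/2$.

Let $\bar\kappa(s)=Q$ for $s\in\bigcup_{k\ge1}(q^k/2,2q^k)$, and $\bar\kappa(s)=1/2$ otherwise. Put
$$\phi(s)=\exp\int_s^1\bar\kappa(t)\frac{dt}t,\qquad\Phi(s)=\int_0^s\phi(t)\,dt.$$
The integral of $\bar\kappa(t)\,dt/t$ over any $[q^{k+1},q^k]$ is at most
$$\tfrac12\log(1/q)+Q\log4=\tfrac34\log(1/q).$$
Hence $\phi(s)\le Cs^{-3/4}$, and $\Phi$ is finite. Its derivative is locally Lipschitz on $(0,1]$, so It\^o's formula applies. The drift of $\Phi(S_t)$ is
$$\tfrac12\,(\nabla N_z\cdot a_{\xi_t}\nabla N_z)(Y_t)\,\frac{\phi(S_t)}{S_t}\,\big(\kappa_{\xi_t}(Y_t-z)-\bar\kappa(S_t)\big)\le0.$$
Thus $\Phi(S)$ is a bounded supermartingale during the attempt. The claim follows with $p=1-\Phi(1/2)/\Phi(1)$.

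5. \emph{A successful attempt at $z$ ends a.s.\ at a time $T$ of rank at least $\gamma_z$.} No $X^j$ hits a given point at a positive time. So a.s.\ $T$ lies in no interval $(\tau_\alpha,\tau_{\alpha+1}]$, and it is a limit time. This settles height $1$.

Let $\gamma_z>1$, and assume the claim for the children of $z$. Let $\theta_k$ be the first time in the attempt at which $S=2q^k$, with $\theta_k=\infty$ if there is none. At a finite $\theta_k$ we have $Y\in\Sigma_z$, so $\xi\ne3$.

By (F4) and scaling, with conditional probability at least some $p'>0$ independent of $k$, the process then reaches $\{N_{z_k}=1/2\}$ before leaving $\{q^k/2<N_z<3q^k\}$. It meets no node on the way, so it arrives with $\xi\ne3$, and an attempt at $z_k$ begins. Let $\Gamma_k$ be the event that this happens and that this attempt succeeds. Then $\Gamma_k\in\F_{\theta_{k+1}}$, and
$$\Pb(\Gamma_k\mid\F_{\theta_k})\ge pp'\qquad\text{on }\{\theta_k<\infty\}.$$

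If the attempt at $z$ succeeds, all the $\theta_k$ are finite and increase to $T$. By the conditional Borel--Cantelli lemma, infinitely many $\Gamma_k$ then occur. Each gives a time of rank at least $\gamma_{z_k}$ in $(\theta_k,\theta_{k+1})$. By (R), $T$ has rank at least $\gamma_z$.

6. \emph{The root is hit.} Planar Brownian motion hits $F_3$, so $\xi\ne3$ at some finite time. From then on, technology $3$ is used only in $\{N<1/2\}$. Outside $B_0$ no change occurs and each $X^j$ is recurrent, so $Y$ visits $\{N=1\}$ at arbitrarily large times. By (F4), it also visits $\{N=1/2\}$ at arbitrarily large times.

There are thus infinitely many attempts at the root. By step 4, one of them succeeds a.s. By step 5, some finite time has rank at least $\gamma$. Hence $\tau_{\omega^\gamma}<\infty$.

7. For $n>3$ and $j>3$, take $\sigma_j=\sigma_3$ and $O_j=\R^2$. For $l\ne j$, put $j\preceq_yl$ exactly when $1\preceq_yl$. Lemma \ref{realise} still applies, and these technologies are abandoned at time $0$. For $d>2$, add independent Brownian coordinates on which $f$ and $c$ do not depend. This only enlarges the filtration of the planar problem.
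\end{pf}

\section{Comparison of hypotheses}\label{comp}

Like \cite{Am}, we ask only that $f$ and $c$ be bounded and continuous, with no positive lower bound on $c$. We add the triangle inequality and uniform ellipticity, and our interventions do not move $Y$.

Ellipticity cannot simply be dropped. Take $n=2$, $c=0$ and $Y_t=t$. Let $f(1,\cdot)-f(2,\cdot)$ vanish exactly on a compact well-ordered subset of $[0,1]$, with opposite signs on consecutive complementary intervals. The optimal strategy follows this sign, so its length can exceed any given countable ordinal.

The impulses of \cite{Am} may move $Y$, and they are drawn from a set $M$ of kernels. The example of Theorem \ref{line} with $n=3$ can be put in that form. Let $M$ consist of the identity kernel and the constant kernels $\delta_{(j,y)}$, for $j\in U$ and $y\in[0,3]$. Charge
$$\tilde c(i,x,j,y)=c(i,j,x)+C\min(1,|y-x|),$$
where $C$ exceeds both the Lipschitz constant and the oscillation of the smooth function $V$. We allow the law of each impulse to be chosen from the section $M_{(i,x)}$ at the current state, which is how the optimal kernel is selected in \cite{Am}.

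The value of this problem is still $V$. It is at most $V$, because
$$V(i,x)\ge V(j,y)-\tilde c(i,x,j,y),$$
and the proof of Proposition \ref{verif} applies unchanged. For the reverse inequality, the limit of the iterated stopping problems satisfies (\ref{obst}) on $[0,3]$. The lazy strategy makes all its changes there, so the same proof shows that this limit dominates its gain.

The displayed inequality is strict for $y\ne x$. So an optimal strategy never moves $Y$, and it must be the lazy strategy, whose length is $\omega^2$. Consequently \emph{no strategy that stops intervening at $\tau=\lim_k\tau_k$ attains the value}.

Yet the sections of $M$ are compact, and $f$ and $\tilde c$ are bounded and continuous. All kernels are strong Feller except the identity, which is also present in the examples of \cite{Am}. The value with a strictly positive first impulse time is again the continuous function $V$, so the compactness in Hypothesis 3 of \cite{Am} holds too. Its remaining condition, 2(i), concerns the strategy, and it is met by entrance times of a real Brownian motion into closed sets. With impulses chosen from the sections, these hypotheses therefore cannot replace the lower bound on the cost used in \cite{LM}.

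\section{Conclusion}

Consider the switching problems that satisfy Hypotheses 1 and 2 and have an optimal strategy from every initial state. The least ordinal that bounds the length of a suitably chosen optimal strategy, in all such problems, is given by the following table. Here $\omega_1$ is the first uncountable ordinal.
$$
\begin{array}{l|cc}
 & n=2 & n\ge3\\ \hline
d=1 & \omega & \omega^{n-1}\\
d\ge2,\ \text{common volatility} & \omega & \omega^{n-1}\\
d\ge2,\ \text{arbitrary volatilities} & \omega & \omega_1
\end{array}
$$
The lower bounds in the second row come from Theorem \ref{line} by adding coordinates. By Proposition \ref{value}, intervening after an accumulation time never raises the supremum of the gain. From three technologies on, it can be necessary in order to attain it. We have not treated the length of optimal strategies when small jumps of $Y$ are cheap.

\end{document}
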